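# Near-Bayes Optimality Alone Suffices for Posterior Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that performs well across tasks may be near-Bayes optimal for an unknown task distribution. Wang and Holmes showed that the corresponding posterior can then be recovered, provided the algorithm is also a stable, online, approximate martingale and the likelihood is known. We prove that none of these provisos is needed. Suppose an arbitrary estimator of a bounded $d$-dimensional mean functional has excess risk at most $\delta$ times the Bayes risk. By running it on deliberately biased subsamples of the data, we recover the posterior with squared Wasserstein error $O(n^{-1}\min\{d,d^2/\log(1/\delta)\})$. This holds for every task distribution, at all but a small fraction of large sample sizes $n$. In nonparametric regression, the same method turns near-optimal test error into posteriors at test inputs. We show that the rate is optimal in both $d$ and $\delta$, that exceptional sample sizes are unavoidable, and that the martingale posterior can fail under the same assumption.

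## 1 Introduction

A learning algorithm that predicts well on many related tasks acts as if it knew how those tasks are distributed. The posterior under that distribution is the natural measure of the user's uncertainty. The user, however, typically has only a black box that returns point estimates.

Wang and Holmes [2024] proposed to extract the posterior from the black box. They postulate that the present task $P$ is drawn from an unknown distribution $\pi$, and that the algorithm $\mathcal A$ is *near-Bayes optimal*:

$$\mathbb E_{P\sim\pi}\,\mathbb E_{z_{1:n},z_*\sim P}\ \ell(\mathcal A(z_{1:n}),z_*)\ \le\ \inf_{\mathcal A'}\ \mathbb E_{P\sim\pi}\,\mathbb E_{z_{1:n},z_*\sim P}\ \ell(\mathcal A'(z_{1:n}),z_*)+\mathcal E_n, \tag{1}$$

with $\mathcal E_n$ small. Their recovery theorem needs considerably more than (1). The algorithm must be a deterministic online update, an approximate martingale, and Lipschitz in the parameter and the data. It must remain efficient far beyond the observed sample size, and the user must be able to sample from the true likelihood. The neural networks and AutoML systems that motivate (1) are not known to meet these conditions, and relaxing them was left open.

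Is (1) enough by itself? We answer this question for the squared loss.

- **It is enough for any fixed number of mean functionals** (Theorem 1). We assume nothing else about $\mathcal A$, use no likelihood, and generate no synthetic data. The posterior may be discrete or multimodal, and the task may be infinite-dimensional.
- **It is enough for pointwise uncertainty in regression** (Corollary 4). This covers non-Gaussian task distributions of Sobolev type.
- **The guarantee cannot be improved** (§4). In particular, a joint posterior in $d$ dimensions is uniformly recoverable precisely when the relative excess risk $\delta$ satisfies $\log(1/\delta)\gg d$.

The results rest on an exact identity: *selection bias in the data tilts the posterior exponentially*. By varying the bias, we can read the posterior's cumulant generating function off the algorithm's point estimates.

§2 gives the background, §3 the recovery results and §4 the lower bounds; §5 concludes. Related work is discussed in Appendix A, and all proofs are in Appendix B.

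## 2 Background

**Notations.** The data space $\mathcal Z$ is standard Borel, and $Pg:=\int g\,dP$. We write $\|\cdot\|$ for the Euclidean norm, $W_p$ for the Wasserstein distances and $F_\#\mu$ for a pushforward. Unless stated otherwise, $C$ and $c$ are positive universal constants that may change between occurrences.

**Tasks and posteriors.** A task is a probability measure $P$ on $\mathcal Z$. We draw $P\sim\pi$, and then $z_1,z_2,\ldots$ i.i.d. from $P$. By de Finetti's theorem this covers every infinite exchangeable sequence. The target is
$$\theta:=Pg\in\mathbb R^d$$
for a known statistic $g$. Let $\pi_j$ be the law of $\theta$ given $z_{1:j}$, and let $\bar\theta(z_{1:j})$ be its mean.

An algorithm is any measurable function of a finite sample and an independent random seed. It may depend on the order of the sample. The *Bayes risk* and the *excess risk* are

$$\bar\varepsilon_j^2:=\mathbb E\|\bar\theta(z_{1:j})-\theta\|^2,\qquad \check\varepsilon_j^2:=\mathbb E\|\mathcal A(z_{1:j})-\theta\|^2-\bar\varepsilon_j^2=\mathbb E\|\mathcal A(z_{1:j})-\bar\theta(z_{1:j})\|^2 .$$

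Thus $\check\varepsilon_n^2$ is the smallest valid $\mathcal E_n$ in (1) for the loss $\ell(a,z)=\|a-g(z)\|^2$.

**Martingale posteriors.** Given a likelihood $p_\theta$, extend the data recursively by $\hat\theta_j=\mathcal A(z_{1:n},\hat z_{n+1:j})$ and $\hat z_{j+1}\sim p_{\hat\theta_j}$. The law of $\hat\theta_N$ given $z_{1:n}$ is the martingale posterior (MP) with horizon $N$ [Fong et al., 2023; Wang and Holmes, 2024].

**Why is (1) hard to use alone?** First, it constrains $\mathcal A$ only on inputs that resemble real datasets, and synthetic data need not do so. Second, it permits errors of order $\sqrt{\delta/n}$, whereas one observation typically moves the Bayes rule by order $1/n$. The reaction of $\mathcal A$ to adding or deleting a point may therefore be pure noise. We need perturbations that move the Bayes rule by order $n^{-1/2}$ while keeping the dataset plausible, and we must construct them without knowing the model.

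## 3 Posterior Recovery with Near-Optimal Algorithms

### 3.1 Setup and Main Result

**Analysis setup.** The first assumption fixes the scale of the target. Every bounded $g$ satisfies it with $\sigma=B$.

**Assumption 1 (scale).** There are known constants $0<\sigma\le B$ such that $\|g\|\le B$ and, $\pi$-almost surely, $P\langle v,g\rangle^2\le\sigma^2$ for all unit vectors $v$.

**Assumption 2 (efficiency).** For given $\delta\in(0,1/2]$ and $N\in\mathbb N$, we have $\check\varepsilon_j^2\le\delta\,d\sigma^2/j$ for $N/4\le j\le N$.

Comparison with the sample mean gives $\bar\varepsilon_j^2\le d\sigma^2/j$. Assumption 2 therefore holds whenever $\check\varepsilon_j^2\le\delta\bar\varepsilon_j^2$ on that range.

**Tilted subsampling.** Give the observations Poisson arrival times $\tau_1<\tau_2<\cdots$. For a deadline $t$ slightly below $n$ and a vector $u$, keep $z_i$ if $\tau_i\le t+\langle u,g(z_i)\rangle$. Call the resulting sample $S(u)$.

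Let $\nu_u$ be the posterior of $\theta$ held by an observer who sees $S(u)$ and knows how it was selected. The Bayes rule $\bar\theta$ is unaware of the selection. We show in Lemma 8 that

$$\bar\theta(S(u))=\frac{\int x\,e^{\langle u,x\rangle}\,\nu_u(dx)}{\int e^{\langle u,x\rangle}\,\nu_u(dx)}. \tag{2}$$

The identity is exact for every $\pi$. Two features make it useful when $\|u\|\asymp\sqrt n/\sigma$. The law of $S(u)$ has bounded $\chi^2$-divergence from that of an unbiased sample, so $\mathcal A$ is still accurate on it. Moreover, only a vanishing fraction of the data is discarded, so $\nu_u$ is usually close to $\pi_n$. Hence $u\mapsto\mathcal A(S(u))$ approximates the gradient of the cumulant generating function of $\pi_n$.

> **Algorithm 1 (posterior recovery by tilted subsampling).**
> The parameters are reals $1\le T\le R$ and an integer $k$ with
> $$4RB\sqrt n/\sigma\le k\le n/2. \tag{3}$$
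> Multiply $g$ and the outputs of $\mathcal A$ by $\sqrt n/\sigma$, and undo this scaling at the end.
>
> 1. Set $m=n-k$, $t=n-k/2$ and $\theta^\circ=m^{-1}\sum_{i\le m}g(z_i)$. Let $\mathbb B$ be the closed ball with centre $\theta^\circ$ and radius $R$, and let $\Pi$ be the projection onto it.
> 2. Draw the arrival times $\tau_i$ of a unit-rate Poisson process, and i.i.d. uniform keys $\xi_i$. For $\|u\|\le T$, let $S_n(u)$ list the $z_i$ with $i\le n$ and $\tau_i\le t+\langle u,g(z_i)\rangle$, in order of their keys.
> 3. Set $a(u)=\Pi\mathcal A(S_n(u))-\theta^\circ$ and $\hat M(u)=\exp\int_0^1\langle u,a(su)\rangle\,ds$.
> 4. Return a probability measure $\hat\pi_n$ on $\mathbb B$ that minimises $\mu\mapsto\int|M_\mu-\hat M|\,d\rho$. Here $M_\mu(u)=\int e^{\langle u,x-\theta^\circ\rangle}\mu(dx)$, and $\rho$ is the law of $sv$ for independent uniform $s\in[-T,T]$ and $v\in S^{d-1}$.

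One seed is used for all calls to $\mathcal A$. The map $u\mapsto S_n(u)$ is piecewise constant, so finitely many calls suffice; for $d=1$ their expected number is $O(TB\sqrt n/\sigma)$. Step 4 is a convex problem with a continuous objective on a compact set. It has a measurable solution by the measurable maximum theorem.

**Main result.**

**Theorem 1 (proof in App. B.4).** *Let Assumptions 1 and 2 hold, and let $N\ge B^2/(\sigma\delta)^2$. There is a procedure, depending only on $(g,\sigma,B,\delta,N)$ and calling $\mathcal A$ only on subsamples of $z_{1:n}$, whose output satisfies*

$$\mathbb E\,W_2^2(\hat\pi_n,\pi_n)\ \le\ C\,\frac{\sigma^2}{n}\,\min\Big\{d,\ \frac{d^2}{\log(1/\delta)}\Big\} \tag{4}$$

*for all integers $n\in(N/2,N]$, with fewer than $\delta^{1/4}N/4$ exceptions.*

*More generally, let $(g_x,\mathcal A_x)$ be a measurable family satisfying Assumption 1 with common $(d,\sigma,B)$, and let $\nu$ be a distribution over the index $x$. If Assumption 2 holds for the $\nu$-average of the excess risks, then the conclusion holds for the $\nu$-average of the left side of (4).*

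The procedure is Algorithm 1 with $T\asymp\sqrt{\log(1/\delta)}$, except in the trivial regime $\log(1/\delta)\lesssim d$. Fix $d$ and suppose the posterior has the usual spread $\bar\varepsilon_n^2\asymp\sigma^2/n$. Then (4) gives
$$\mathbb E\,W_2^2(\hat\pi_n,\pi_n)\ll\bar\varepsilon_n^2\qquad\text{as }\delta\to0 .$$
This is the conclusion of Wang and Holmes [2024], obtained from efficiency alone. As in their work, it implies that credible sets of $\hat\pi_n$ become approximately valid under $\pi_n$ after an enlargement by $o(\bar\varepsilon_n)$.

Theorem 1 follows from a bound that holds at every sample size. Define

$$\epsilon_n:=\frac n{\sigma^2}\sum_{j=n-k}^{n}\frac{e^{-t}t^j}{j!}\,\check\varepsilon_j^2,\qquad \Delta_n:=\frac{\sqrt n}{\sigma}\,\mathbb E\,W_1(\pi_n,\pi_{n-k}).$$

The first quantity averages the excess risk over sample sizes just below $n$. The second measures the effect of the last $k$ observations on the *true* posterior, and does not involve $\mathcal A$.

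**Theorem 2 (proof in App. B.2).** *There is a universal $C_0$ with the following property. Under Assumption 1 and (3), if $T\ge1$ and $R\ge C_0\max\{T,\sqrt d\}$, then Algorithm 1 satisfies*

$$\frac n{\sigma^2}\,\mathbb E\,W_2^2(\hat\pi_n,\pi_n)\le \frac{Cd^2}{T^2}+e^{CRT}\big(\sqrt{\epsilon_n}+\Delta_n\big). \tag{5}$$

*If $d=1$, it also satisfies*

$$\frac n{\sigma^2}\,\mathbb E\,\big|\mathrm{Var}(\hat\pi_n)-\mathrm{Var}(\pi_n)\big|\le Ce^{-R^2/72}+e^{CRT}\big(\sqrt{\epsilon_n}+\Delta_n\big). \tag{6}$$

Error bars are thus recovered much faster than the whole posterior. Take $T=1$ and $R\asymp\sqrt{\log(1/\eta)}$. If $\sqrt{\epsilon_n}+\Delta_n\le\eta$, the right side of (6) is at most $\eta^{1-o(1)}$.

No task distribution can make $\Delta_n$ large at many sample sizes.

**Proposition 3 (proof in App. B.3).** *Let Assumption 1 hold.*

1. *For any set $J$ of integers in $(N/2,N]$ and any $1\le k\le\min\{|J|,N/4\}$, we have $|J|^{-1}\sum_{n\in J}\Delta_n\le 9d\,(k/|J|)^{1/4}$.*
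2. *For every $n$ and $k\le n/2$, we have $\Delta_n\le(8dk\,I_n/n)^{1/2}$, where $I_n$ is the mutual information between $P$ and $z_{1:n}$.*

### 3.2 Examples

#### 3.2.1 Exponential Families with Arbitrary Priors

Let $g$ be the sufficient statistic of an exponential family on a fixed finite space, so that $\theta$ is the full mean parameter. Theorem 1 recovers the whole posterior from any efficient estimator. The prior need not be conjugate and may depend on $N$, so no Gaussian approximation need hold. Counting empirical distributions gives $I_n\le|\mathcal Z|\log(n+1)$. By Proposition 3(2), there are then no exceptional sample sizes once $N$ is large.

Now let the model have arbitrarily many parameters, each with a statistic in $[-1,1]$, as in an Ising model. Suppose the total excess risk is at most $\delta$ times the total Bayes risk, and $N\ge\delta^{-2}$. Apply Theorem 1 with $\nu$ uniform over the coordinates. The marginal posteriors are recovered with average squared error $C/(n\log(1/\delta))$, whatever the number of parameters.

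#### 3.2.2 Pointwise Uncertainty in Nonparametric Regression

Let $z=(x,y)$ with $|y|\le1$, which includes binary classification. Suppose $x$ has a known law $\nu$ shared by all tasks, and let $f(x)=\mathbb E_P[y\mid x]$. The algorithm returns a function in $L^2(\nu)$. Its excess test error in (1), under the squared loss, is
$$\mathcal E_j=\mathbb E\,\big\|\mathcal A(z_{1:j})-\mathbb E[f\mid z_{1:j}]\big\|^2_{L^2(\nu)}.$$
Let $\phi_1,\ldots,\phi_D$ be orthonormal in $L^2(\nu)$ with $\sum_{l\le D}\phi_l^2\le\kappa D$ everywhere. Write $f_D$ for the projection of $f$ onto their span.

**Corollary 4 (proof in App. B.4).** *Let $\delta\in(0,1/2]$. Suppose $\kappa D\le\delta^2N$, and $\mathcal E_j\le\delta\kappa D/j$ for $N/4\le j\le N$. Then tilted subsampling gives distributions $\hat\pi_{n,x}$ such that, for all $n\in(N/2,N]$ with fewer than $\delta^{1/4}N/4$ exceptions,*

$$\int\mathbb E\,W_2^2\big(\hat\pi_{n,x},\ \mathrm{Law}(f(x)\mid z_{1:n})\big)\,\nu(dx)\le\frac{C\kappa D}{n\log(1/\delta)}+2\,\mathbb E\|f-f_D\|_{L^2(\nu)}^2 .$$

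For example, take a uniformly bounded basis and any $\pi$ with $\mathbb E\|f-f_D\|_{L^2(\nu)}^2=O(D^{-2\beta})$. Let $r_N=N^{-2\beta/(2\beta+1)}$ be the usual estimation rate, and suppose $\mathcal E_j\le\delta r_N$ on $[N/4,N]$ with $\delta\to0$. Enlarging $\delta$ if necessary, assume $\delta\ge N^{-\beta/(4\beta+2)}$. For large $N$, the choice $D=\lceil(N\log(1/\delta))^{1/(2\beta+1)}\rceil$ meets both conditions and gives error

$$O\big(r_N\,\log(1/\delta)^{-2\beta/(2\beta+1)}\big)=o(r_N).$$

So if the Bayes risk has order $r_N$, *every* learner with vanishing relative excess risk reveals the pointwise posteriors, up to an error negligible beside their average width.

## 4 Limits of Posterior Recovery

The logarithm in (4) is a property of the problem. It persists even when the algorithm is efficient at every sample size and the user knows $\pi$ up to two candidates.

**Theorem 5 (proof in App. B.5).** *Let $d\ge1$, $\delta\in(0,1/2]$ and $N\ge C(d+\log(1/\delta))$. There are a finite space $\mathcal Z$, a statistic $g$, task distributions $\pi^0,\pi^1$ and a deterministic algorithm $\mathcal A$ with the following properties.*

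- *Under both task distributions, Assumption 1 holds with $\sigma^2=2$ and $B^2=2d$, and $\check\varepsilon_j^2\le\delta\bar\varepsilon_j^2$ for all $j$.*
- *For every $n\in(N/2,N]$ and every randomised map $z_{1:n}\mapsto\hat\pi_n$,*
$$\max_{b\in\{0,1\}}\ \mathbb E_{\pi^b}W_2^2(\hat\pi_n,\pi^b_n)\ \ge\ \frac cn\,\min\Big\{d,\ \frac{d^2}{\log(1/\delta)}\Big\}.$$

The map may depend on $\mathcal A$ in any way, so the bound covers all methods, including those that use synthetic data. When $d\ge\log(1/\delta)$, the error is at least a constant multiple of the Bayes risk. A dimension-free guarantee for the *joint* posterior therefore requires assumptions beyond (1).

The exceptional sample sizes are also unavoidable, even for exactly optimal algorithms.

**Proposition 6 (proof in App. B.6).** *For every $n\ge2$ and $\delta>0$ there are two task distributions, a statistic $g\in\{0,1\}$ and an algorithm with the following properties. Under both distributions, $\check\varepsilon_j^2=0$ for $j\le n$ and $\check\varepsilon_j^2\le\delta/j$ for $j>n$. Every randomised map $z_{1:n}\mapsto\hat\pi_n$ has $\mathbb E\,W_2^2(\hat\pi_n,\pi_n)\ge c/n$ under one of them.*

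Finally, the MP cannot replace Algorithm 1, even for one-dimensional marginals of a conjugate model.

**Proposition 7 (proof in App. B.7).** *Let $p_\theta$ be a product of $d$ Bernoulli laws, with $\theta$ uniform on $[0,1]^d$. Let $\delta\in(0,1/2]$, $d\ge C\delta^{-1}\log(1/\delta)$, $n\ge1$ and $N\ge2n$. There is a deterministic algorithm with $\check\varepsilon_j^2\le\delta\bar\varepsilon_j^2$ for all $j$ whose MP with horizon $N$ puts mass at least $1-\delta$ on a single point, for every $z_{1:n}$.*

This algorithm lies outside the stable online class of Wang and Holmes [2024], so their theorem is not contradicted. It is covered by §3.2.1.

## 5 Conclusion

We studied what near-Bayes optimality implies when nothing else is known about an algorithm. It determines the posterior of any fixed set of mean functionals at most sample sizes, and tilted subsampling recovers that posterior at the optimal rate. High-dimensional joint posteriors require further assumptions. Limitations are discussed in App. A.1.

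## References

- R. J. Carroll and P. Hall (1988). Optimal rates of convergence for deconvolving a density. *JASA* 83.
- D. Cho and J. Lee (2026). Functional martingale coherence and amortized uncertainty for frozen forecasters. arXiv:2612.26212.
- M. Coram and S. P. Lalley (2006). Consistency of Bayes estimators of a binary regression function. *Ann. Statist.* 34.
- B. Efron (2011). Tweedie's formula and selection bias. *JASA* 106.
- I. Epifani, S. N. MacEachern and M. Peruggia (2008). Case-deletion importance sampling estimators: central limit theorems and related results. *Electron. J. Stat.* 2.
- E. Fong, C. Holmes and S. G. Walker (2023). Martingale posterior distributions. *JRSS B* 85.
- S. Fortini, K. Ng, S. Petrone, J. Rousseau and S. Wei (2026). Uncertainty decomposition for Bayes-filtered transformers via Bayesian predictive inference. arXiv:2602.04596.
- H. Manor and T. Michaeli (2024). On the posterior distribution in denoising: application to uncertainty quantification. *ICLR*.
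- A. Montanari (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- H. Robbins (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symposium*.
- A. Shamir (1979). How to share a secret. *Commun. ACM* 22.
- S. Strebl and T. Jahn (2026). Looking one row ahead: posterior uncertainty within tabular foundation models. arXiv:2612.26375.
- Z. Wang and C. Holmes (2024). On uncertainty quantification for near-Bayes optimal algorithms. arXiv:2403.19381.
- Y. Wu and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.
- N. Ye and H. Namkoong (2024). Exchangeable sequence models quantify uncertainty over latent concepts. arXiv:2408.03307.
- K. W. Zhang, T. Cai, H. Namkoong and D. Russo (2024). Posterior sampling via autoregressive generation. arXiv:2405.19466.

# Appendix

## A Additional Discussions

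### A.1 Discussion, Limitation and Future Work

Our errors are measured on the scale $\sigma/\sqrt n$. If the prior alone locates $\theta$ much more precisely, the bounds do not resolve the posterior's shape. Tuning requires an upper bound on $\delta$, and Corollary 4 requires a known input law and basis. The constants in our proofs are large, and we report no experiments.

The restriction to bounded mean functionals can be relaxed by approximation. Suppose a target $\psi(P)$ satisfies $\mathbb E\|\psi(P)-b-Pg\|^2\le\zeta^2$ for a constant $b$. If $\mathcal A$ has excess risk $\check\varepsilon_j^2$ for $\psi$, then $\mathcal A-b$ has excess risk at most $(\check\varepsilon_j+\zeta)^2$ for $Pg$. The posteriors of $\psi$ and $b+Pg$ are within $\zeta^2$ in expected $W_2^2$. The results therefore transfer when $\zeta\ll\sigma/\sqrt n$. Targets with no such approximation, and other losses, remain open.

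### A.2 Related Work

The closest work is Wang and Holmes [2024], from which we take the postulate and the recovery criterion. Under their additional conditions they obtain polynomial rates and joint posteriors in high dimensions. Theorem 5 shows that neither follows from efficiency alone.

Subsequent methods rely on regularity of the predictive updates. Fortini et al. [2026] prove a Gaussian limit under pathwise conditions on drifts and increments. Strebl and Jahn [2026] obtain the posterior covariance of a coherent rule from one appended observation, and supplement it with a jackknife. Cho and Lee [2026] reweight imputations to remove drift. These works do not bound the distance to the true posterior by the excess risk alone.

Ye and Namkoong [2024] and Zhang et al. [2024] relate autoregressive simulation to the sequence log loss. Such chain-rule arguments need no stability. They do need a full predictive distribution whose excess log loss, summed over future observations, is small. In a regular $D$-dimensional model this amounts to relative excess $o(1/D)$. Our examples need relative excess $o(1)$, for point predictions only.

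Identity (2) is a model-free relative of the Robbins and Tweedie formulas [Robbins, 1956; Efron, 2011], which concern a known likelihood. Manor and Michaeli [2024] use the Gaussian case to derive posterior moments from derivatives of an exact denoiser. That deleting observations reweights a posterior is classical [see Epifani et al., 2008]. Coram and Lalley [2006] use label-dependent thinning of Poissonised data in a consistency proof.

Proposition 3 uses a telescoping information argument of the kind in Montanari [2008]. Logarithmic rates and moment-matching lower bounds are familiar from Gaussian deconvolution [Carroll and Hall, 1988; Wu and Yang, 2020]. Our counterexamples also use the secret-sharing scheme of Shamir [1979].

## B Deferred Proofs

In B.1 and B.2 we use the units of Algorithm 1. In these units,
$$\sigma^2=n,\qquad R\sqrt n\le RB\le k/4\le n/8 .$$
For $\|u\|\le T$, every deadline $t+\langle u,g(z)\rangle$ thus lies in $[n-3k/4,\ n-k/4]$. For a compactly supported law $\nu$, write
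$$\mathsf m(\nu,u):=\int xe^{\langle u,x\rangle}\nu(dx)\Big/\int e^{\langle u,x\rangle}\nu(dx).$$

### B.1 Two Lemmas

Define $S(u)$ like $S_n(u)$, but without the restriction $i\le n$. Let $\mathcal F_u$ be generated by the list of retained pairs $(z_i,\tau_i)$, and let $\nu_u=\mathrm{Law}(\theta\mid\mathcal F_u)$.

**Lemma 8 (tilting).** *Fix $\|u\|\le T$. Then $\bar\theta(S(u))=\mathsf m(\nu_u,u)$ almost surely. Moreover, for every nonnegative function $h$ of a sample and the seed,*
$$\mathbb E\,h(S(u))\le e^{T^2}\big(\mathbb E\,h(S(0))^2\big)^{1/2}.$$

*Proof.* Given $P$, the pairs $(z_i,\tau_i)$ form a Poisson process with intensity $P\otimes\mathrm{Leb}$. The retained region has mass $t+\langle u,\theta\rangle$. Given $P$, the randomly ordered list of retained pairs therefore has the following law on lists of length $j$:

$$\frac{e^{-t-\langle u,\theta\rangle}}{j!}\prod_{i=1}^j\mathbf 1\{0\le\tau_i'\le t+\langle u,g(z_i')\rangle\}\,P(dz_i')\,d\tau_i'. \tag{7}$$

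Multiply by $\pi(dP)$, and disintegrate $\pi(dP)P^{\otimes j}(dz')$ into the marginal of $z'$ and the ordinary posterior $\pi(dP\mid z')$. The indicators do not involve $P$. Hence the law of $P$ given $\mathcal F_u$ is proportional to $e^{-\langle u,\theta\rangle}\pi(dP\mid S(u))$. Reweighting by $e^{\langle u,\theta\rangle}$ and taking means gives the first claim.

Integrating out the $\tau_i'$ in (7) shows that the law of $(P,S(u))$ has density
$$L_u=e^{-\langle u,\theta\rangle}\prod_i\big(1+\langle u,g(z_i')\rangle/t\big)$$
with respect to the law of $(P,S(0))$. Under the latter, $\mathbb E[\prod_i\varphi(z_i')\mid P]=e^{t(P\varphi-1)}$ for bounded $\varphi$. Therefore
$$\mathbb E[L_u^2\mid P]=\exp\big(P\langle u,g\rangle^2/t\big)\le e^{2T^2}.$$
The Cauchy–Schwarz inequality gives the second claim. ∎

**Lemma 9 (inversion).** *Let $1\le T\le R$. Let $\mu,\mu'$ be probability measures on $\mathbb B$, and put $\mathsf D=\int|M_\mu-M_{\mu'}|\,d\rho$. Then*
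$$W_2^2(\mu,\mu')\le217\,d^2/T^2+e^{230RT}\,\mathsf D .$$
*If $d=1$, then also $|\mathrm{Var}(\mu)-\mathrm{Var}(\mu')|\le CR^9(\mathsf D+e^{-R^2})$.*

*Proof.* Translate so that $\theta^\circ=0$. For a unit vector $v$ and $\zeta\in\mathbb C$, put
$$f_v(\zeta)=\int e^{\zeta\langle v,x\rangle}(\mu-\mu')(dx),\qquad \mathsf D_v=\frac1{2T}\int_{-T}^T|f_v(s)|\,ds.$$
The average of $\mathsf D_v$ over the sphere is $\mathsf D$.

*Continuation to imaginary arguments.* For an integer $K\ge2RT$, let $p$ be the Taylor polynomial of $f_v$ of degree $K-1$. On $|\zeta|\le T$,
$$|f_v-p|\le2\sum_{j\ge K}(RT)^j/j!\le r_K:=4(eRT/K)^K .$$
Expand $p(T\zeta)=\sum_{j<K}a_j\mathsf P_j(\zeta)$ in Legendre polynomials. Since $|\mathsf P_j|\le1$ on $[-1,1]$, orthogonality gives
$$|a_j|\le(2j+1)(\mathsf D_v+r_K). \tag{8}$$
By Laplace's formula, $\mathsf P_j(\zeta)$ is an average of $(\zeta+\sqrt{\zeta^2-1}\cos\varphi)^j$ over $\varphi$. So $|\mathsf P_j|\le3^j$ on the unit disc. Also $\sum_{j<K}(2j+1)3^j\le9^K$. Taking $K=\lceil100RT\rceil$ and using $9e/100<e^{-1}$, we obtain

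$$\sup_{|\zeta|\le T}|f_v(\zeta)|\le9^K(\mathsf D_v+r_K)+r_K\le e^{223RT}\mathsf D_v+8e^{-100RT}. \tag{9}$$

*Smoothing.* Let $\chi(\omega)\propto(1-2\|\omega\|/T)_+$ have unit $L^2$ norm, and let $q$ be the squared modulus of its unitary Fourier transform. Then $q$ is a probability density whose characteristic function vanishes outside the ball of radius $T$. By Plancherel's theorem, its second moment is
$$s^2=\|\nabla\chi\|_2^2=2(d+1)(d+2)/T^2\le12d^2/T^2 .$$
Hence $W_2^2(\mu,\Pi_\#(\mu*q))\le s^2$, and likewise for $\mu'$.

For laws on $\mathbb B$ we have $W_2^2\le4R^2\,\mathrm{TV}$. Each of $\mu*q$ and $\mu'*q$ gives mass at most $s^2/R^2$ to $\{\|x\|>2R\}$. The triangle inequality therefore yields

$$W_2^2(\mu,\mu')\le18s^2+6R^2\int_{\|x\|\le2R}|(\mu-\mu')*q|\,dx. \tag{10}$$

Let $V_d\le(2\pi e/d)^{d/2}$ be the volume of the unit ball. By Fourier inversion, the integral in (10) is at most $(2\pi)^{-d}V_d^2(2RT)^d$ times the average of $|f_v(ir)|$ over $rv$ uniform in the ball of radius $T$. The prefactor is at most $(2eRT/d)^d\le e^{2RT}$. Substituting (9) gives
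$$W_2^2(\mu,\mu')\le216\,d^2/T^2+6R^2e^{225RT}\mathsf D+48R^2e^{-98RT},$$
which implies the first claim.

*Variance.* For $d=1$, take $v=1$ and $K=\lceil100R^2\rceil$ instead, so that $r_K\le4e^{-R^2}$. We have $|\mathsf P_j'(0)|,|\mathsf P_j''(0)|\le j(j+1)$. By (8), both $|f_1'(0)|$ and $|f_1''(0)|$ are at most $K^4(\mathsf D+r_K)$. The variances differ by at most $|f_1''(0)|+2R|f_1'(0)|$. ∎

### B.2 Proof for Theorem 2

Put
$$\mu=\Pi_\#\pi_m,\qquad \eta=\sqrt{\epsilon_n}+\Delta_n+e^{-R^2/36}.$$
Assume $C_0\ge108$. The constants $C$ below do not depend on $C_0$. Powers of $R$ and $T$, and the factor $e^{T^2}$, are absorbed into $e^{CRT}$.

**Step 1: tail bounds.** Let $Y=\|\theta-\theta^\circ\|$. Given $P$ and a unit vector $v$, the variables $\langle v,g(z_i)-\theta\rangle$ are centred, are bounded by $2B\le n/(4R)$, and have variance at most $n$. Since $m\ge n/2$, Bernstein's inequality gives
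$$\mathbb P(\langle v,\theta^\circ-\theta\rangle>r)\le\exp\Big(-\frac{r^2}{4+r/(3R)}\Big).$$
Take a union bound over a $1/2$-net of the sphere with at most $5^d$ points. For $r\ge R$ this gives $\mathbb P(Y>r)\le5^de^{-rR/17}\le e^{-rR/18}$. Integrating the tail and using $3T\le R/36$, we get

$$\mathbb E\big[e^{3TY};\,Y>R\big]\le2e^{-R^2/36}. \tag{11}$$

Let $\mathsf N(s)$ count the arrivals up to time $s$, and define
$$G^-=\{\mathsf N(n-3k/4)\ge m\},\qquad G^+=\{\mathsf N(n-k/4)\le n\}.$$
By the Poisson Chernoff bounds, each event fails with probability at most $e^{-(k/4)^2/(2n)}\le e^{-R^2/2}$. On $G^+$ we have $S_n(u)=S(u)$.

**Step 2: the algorithm is accurate on tilted samples.** Fix $\|u\|\le T$, and let $h(S)=\min\{2R,\|\mathcal A(S)-\bar\theta(S)\|\}$. Given $\mathsf N(t)=j$, the sample $S(0)$ has the law of $z_{1:j}$. On $G^-\cap G^+$ we have $m\le\mathsf N(t)\le n$. Thus $\mathbb E\,h(S(0))^2\le\epsilon_n+8R^2e^{-R^2/2}$, and Lemma 8 gives

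$$\mathbb E\|\Pi\mathcal A(S(u))-\Pi\bar\theta(S(u))\|\le\mathbb E\,h(S(u))\le e^{CRT}\eta. \tag{12}$$

**Step 3: $\nu_u$ is close to $\pi_m$.** Every point that arrives by time $n-3k/4$ is retained, so $G^-\in\mathcal F_u$. On $G^-$, the observations $z_{1:m}$ are the $m$ earliest retained points. Hence $\theta^\circ$, $\Pi$ and $\mu$ are $\mathcal F_u$-measurable on $G^-$.

Let $n^+=\max\{n,\mathsf N(n-k/4)\}$. Let $\mathcal F^+$ be generated by all arrival times, all keys and $z_{1:n^+}$. Then $\mathcal F_u\subset\mathcal F^+$. Times and keys are independent of the task and the data, so $\mathrm{Law}(\theta\mid\mathcal F^+)=\pi_{n^+}$. It follows that $\nu_u=\mathbb E[\pi_{n^+}\mid\mathcal F_u]$.

Define
$$w=W_1(\Pi_\#\nu_u,\mu),\qquad\gamma=\int_{\mathbb B^c}e^{3T\|x-\theta^\circ\|}\,\nu_u(dx).$$
The distance $W_1$ is convex in each argument, $\Pi$ is a contraction, and $n^+=n$ on $G^+$. Conditional Jensen's inequality and (11) therefore give

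$$\begin{aligned}\mathbb E[w;G^-]&\le\mathbb E\,W_1(\Pi_\#\pi_{n^+},\mu)\le\Delta_n+2Re^{-R^2/2},\\ \mathbb E[\gamma;G^-]&\le\mathbb E[e^{3TY};Y>R]\le2e^{-R^2/36}.\end{aligned} \tag{13}$$

**Step 4: the tilted means are close.** We claim that, pointwise,

$$\|\Pi\,\mathsf m(\nu_u,u)-\mathsf m(\mu,u)\|\le e^{CRT}(w+\gamma). \tag{14}$$

Translate so that $\theta^\circ=0$. The left side is at most $2R$, so we may assume $\gamma\le1/2$. Then $\nu_u(\mathbb B)\ge1/2$, and so $\int e^{\langle u,x\rangle}d\nu_u\ge e^{-RT}/2$.

Let $F(x)=(x-\mathsf m(\mu,u))e^{\langle u,x\rangle}$, so that $\int F\,d\mu=0$. On $\mathbb B$, the function $F$ is $(1+2RT)e^{RT}$-Lipschitz. Outside $\mathbb B$,
$$\|F(x)\|+\|F(\Pi x)\|\le4\|x\|e^{T\|x\|}\le e^{3T\|x\|}.$$
Hence $\|\int F\,d\nu_u\|\le(1+2RT)e^{RT}w+\gamma$. Since
$$\mathsf m(\nu_u,u)-\mathsf m(\mu,u)=\int F\,d\nu_u\Big/\int e^{\langle u,x\rangle}d\nu_u,$$
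and $\Pi$ is a contraction fixing $\mathsf m(\mu,u)$, the claim follows.

**Step 5: inversion.** Note that $\nabla\log M_\mu(u)=\mathsf m(\mu,u)-\theta^\circ$. On $G^-\cap G^+$, combine the identity of Lemma 8 with (12)–(14). Off this event, use the bound $2R$. For each $\|u\|\le T$ we obtain
$$\mathbb E\|a(u)-\nabla\log M_\mu(u)\|\le e^{CRT}\eta .$$
Both $\log\hat M(u)$ and $\log M_\mu(u)$ lie in $[-RT,RT]$, so
$$|\hat M(u)-M_\mu(u)|\le Te^{RT}\int_0^1\|a(su)-\nabla\log M_\mu(su)\|\,ds .$$
The measure $\mu$ is feasible in Step 4 of Algorithm 1. By Fubini's theorem,

$$\mathbb E\int|M_{\hat\pi_n}-M_\mu|\,d\rho\le2\,\mathbb E\int|\hat M-M_\mu|\,d\rho\le e^{CRT}\eta. \tag{15}$$

It remains to pass from $\mu$ to $\pi_n$. Since $\mathbb B$ has diameter $2R$, and by (11),
$$\mathbb E\,W_2^2(\mu,\Pi_\#\pi_n)\le2R\Delta_n,\qquad \mathbb E\,W_2^2(\Pi_\#\pi_n,\pi_n)\le\mathbb E[Y^2;Y>R]\le2e^{-R^2/36}.$$
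Together with (15) and Lemma 9, these give $\mathbb E\,W_2^2(\hat\pi_n,\pi_n)\le Cd^2/T^2+e^{CRT}\eta$. Choose $C_0\ge72C$. Then $e^{CRT}e^{-R^2/36}\le e^{-R^2/72}\le T^{-2}$, which proves (5).

For (6), use (15) and the second part of Lemma 9, together with two further bounds. First,
$$\mathbb E|\mathrm{Var}(\mu)-\mathrm{Var}(\Pi_\#\pi_n)|\le4R\Delta_n.$$
Second, the standard deviation is 1-Lipschitz in $W_2$ and does not increase under $\Pi$. Since $\bar\varepsilon_n\le1$,
$$\mathbb E|\mathrm{Var}(\Pi_\#\pi_n)-\mathrm{Var}(\pi_n)|\le2\bar\varepsilon_n\big(\mathbb E\,W_2^2(\Pi_\#\pi_n,\pi_n)\big)^{1/2}\le3e^{-R^2/72}.$$
This proves (6). ∎

### B.3 Proof for Proposition 3

For densities $p,p'$ and any point $b$, duality gives $W_1(p,p')\le\int\|x-b\|\,|p-p'|$. Factor $|p-p'|$ as $(\sqrt p+\sqrt{p'})\,|\sqrt p-\sqrt{p'}|$. The Cauchy–Schwarz inequality and the bound $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')$ yield

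$$W_1(p,p')\le\Big(2\int\|x-b\|^2(p+p')\Big)^{1/2}\mathrm{KL}(p\|p')^{1/2}. \tag{16}$$

We always take $b=\bar\theta(z_{1:n-k})$.

*Part 1.* Rescale so that $\sigma^2=N$. Then $\bar\varepsilon_j^2\le4d$ for $j\ge N/4$. Put $h=(k/|J|)^{1/4}\le1$ and $\tilde\pi_j=\pi_j*\mathcal N(0,h^2I)$. Let $H_j$ be the expected differential entropy of $\tilde\pi_j$, minus that of $\mathcal N(0,h^2I)$. The Gaussian maximum-entropy bound gives
$$0\le H_j\le\tfrac d2\log(1+4/h^2)\le2d/h^2\qquad(j\ge N/4).$$
The sequence $H_j$ is non-increasing, and $H_{n-k}-H_n=\mathbb E\,\mathrm{KL}(\tilde\pi_n\|\tilde\pi_{n-k})$. In the sum of these differences over $n\in J$, each one-step decrement appears at most $k$ times. The sum is therefore at most $2kd/h^2$.

Both $\tilde\pi_n$ and $\tilde\pi_{n-k}$ have expected second moment at most $5d$ about $b$. Smoothing moves each posterior by at most $h\sqrt d$ in $W_1$. By (16),
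$$\Delta_n\le2h\sqrt d+\sqrt{20d\,(H_{n-k}-H_n)} .$$
By concavity, the average over $J$ is at most $2h\sqrt d+\sqrt{40}\,dh\le9dh$.

*Part 2.* We may assume $I_n<\infty$. For conditionally i.i.d. data, $j\mapsto I_j$ is concave with $I_0=0$. Hence $\mathbb E\,\mathrm{KL}(\pi_n\|\pi_{n-k})\le I_n-I_{n-k}\le kI_n/n$. Apply (16) without smoothing, using $\bar\varepsilon_{n-k}^2\le2d\sigma^2/n$. ∎

### B.4 Proofs for Theorem 1 and Corollary 4

*Theorem 1.* Let $L=\log(1/\delta)$ and $T^2=c_1L$, where $c_1$ is a small universal constant. If $T^2<d$, return the point mass at the sample mean of $g$. Its error is at most $d\sigma^2/n$, which satisfies (4).

Otherwise, run Algorithm 1 with $R=C_0T$ and $k=\lceil4RB\sqrt N/\sigma\rceil$. We have $1\le B\sqrt N/\sigma\le\delta N$ and $\delta L\le1$. For small $c_1$ it follows that
$$k\le5R\delta N\le\sqrt\delta\,N/4 .$$
Thus (3) holds for all $n\in(N/2,N]$, and Assumption 2 gives $\epsilon_n\le2d\delta$.

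Let $J$ be the set of $n\in(N/2,N]$ with $\Delta_n>9d\delta^{1/16}$. If $|J|\ge\delta^{1/4}N/4$, then $k/|J|\le\delta^{1/4}$, which contradicts Proposition 3(1). So $|J|<\delta^{1/4}N/4$. For $n\notin J$, the right side of (5) is at most
$$\frac{Cd^2}{c_1L}+11d\,e^{CC_0c_1L}\,\delta^{1/16}.$$
For small $c_1$ the second term is at most $11d\delta^{1/32}\le Cd/L$. This proves (4).

For a family, integrate (5) and Proposition 3(1) against $\nu$. The quantity $\epsilon_n$ is linear in the excess risks, and $\int\sqrt{\epsilon_n}\,d\nu\le(\int\epsilon_n\,d\nu)^{1/2}$. The argument above then applies with $\int\Delta_n\,d\nu$ in place of $\Delta_n$. ∎

*Corollary 4.* Let $\mathsf K(x,x')=\sum_{l\le D}\phi_l(x)\phi_l(x')$ and $g_x(x',y)=\mathsf K(x,x')\,y$. Then
$$Pg_x=f_D(x),\qquad |g_x|\le\kappa D,\qquad Pg_x^2\le\mathsf K(x,x)\le\kappa D.$$
Orthonormality forces $\kappa\ge1$, so Assumption 1 holds with $d=1$ and $\sigma^2=B=\kappa D$.

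Let $\mathcal A_x$ project the output of $\mathcal A$ onto the span of $\phi_{1:D}$ and evaluate it at $x$. Projection is a contraction in $L^2(\nu)$, so the $\nu$-average of the excess risks is at most $\mathcal E_j$. Theorem 1 therefore applies to this family. Finally, the posteriors of $f_D(x)$ and $f(x)$ are within $\mathbb E(f_D(x)-f(x))^2$ in expected $W_2^2$. The triangle inequality completes the proof. ∎

### B.5 Proof for Theorem 5

We first recall Shamir's scheme. To share a bit $b$ with threshold $s$, take a prime $q>s$. Draw a polynomial $\mathsf Q$ over $\mathbb F_q$ of degree less than $s$, uniformly subject to $\mathsf Q(0)=b$. A *share* is a pair $(U,\mathsf Q(U))$ with $U$ uniform on $\mathbb F_q\setminus\{0\}$.

The values at fewer than $s$ distinct nonzero points are i.i.d. uniform, whatever $b$ is. The values at $s$ distinct points determine $b$. We make $\mathsf Q$ part of the task, so that shares are i.i.d. given the task. With threshold $N+1$, a union bound shows that $j>N$ shares fail to reveal $b$ with probability at most

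$$\binom{q-1}{N}\Big(\frac N{q-1}\Big)^j\le e^N\Big(\frac N{q-1}\Big)^{j-N}. \tag{17}$$

**Construction.** Let $K=\lceil C_2(d+\log(1/\delta))\rceil$ for a large universal $C_2$, and let $r^2=K/8$. By hypothesis we may assume $N\ge K$.

Let $Q_0$ be uniform on the ball $\{\|x\|\le r\}\subset\mathbb R^d$. By Carathéodory's theorem, some law $Q_1$ on this ball has the same moments up to total degree $K$ and a support $\mathcal C$ with
$$|\mathcal C|\le\binom{K+d}d\le(2eK/d)^d .$$
Under $\pi^b$, draw $x\sim Q_b$. An observation consists of a vector $y\in\{\pm1\}^d$ with independent coordinates and mean $\theta=x/\sqrt N$, together with an independent share of $b$ with threshold $N+1$. Take $g=y$. Assumption 1 holds because $P\langle v,y\rangle^2\le1+\|\theta\|^2\le2$.

The algorithm uses the Bayes rule of $Q_b$ if the shares reveal $b$, and that of $Q_0$ otherwise. We measure all risks in units of $x$.

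**Efficiency for $j\le N$.** The density of $y_{1:j}$ with respect to the uniform law is
$$\ell_x=\prod_{i\le j,\ l\le d}\big(1+x_ly_{il}/\sqrt N\big).$$
Expand the product into orthonormal monomials in $y$. The terms of degree at least $K$ have total squared $L^2$ norm at most
$$\sum_{s\ge K}r^{2s}/s!\le2(e/8)^K\le2e^{-K}=:\omega^2 .$$
Let $p_b=\int\ell_x\,dQ_b$ and $v_b=\int x\,\ell_x\,dQ_b$. The terms of lower degree cancel by moment matching, so
$$\|p_0-p_1\|_{L^1}\le2\omega,\qquad\|v_0-v_1\|_{L^1}\le2r\omega.$$

The risk under $Q_b$ of a rule $a$ with values in the ball is
$$\int\|x\|^2dQ_b+\mathbb E_{\rm unif}\big[\|a\|^2p_b-2\langle a,v_b\rangle\big].$$
It changes by at most $6r^2\omega$ when $b$ changes. Hence the two Bayes risks differ by at most $6r^2\omega$. The Bayes rule of $Q_0$ has excess risk at most $12r^2\omega$ under $Q_1$.

To bound the Bayes risk from below, note that $\mathbb E_{\rm unif}\ell_x^2\le e^{r^2}$. For any rule $a$, the Cauchy–Schwarz inequality gives
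$$\mathbb P_{\pi^0}(\|a-x\|\le s)\le e^{r^2/2}(s/r)^{d/2}.$$
This is at most $1/2$ at $s=re^{-r^2}/4$. The Bayes risk under $Q_0$ is therefore at least $r^2e^{-K/4}/32$. For large $C_2$, the relative excess risk under either prior is at most $Ce^{-K/4}\le\delta$.

**Efficiency for $j>N$.** Since $\ell_x\ge2^{-dj}$, both Bayes risks are at least $2^{-dj}\,\mathrm{tr}\,\mathrm{Cov}(Q_0)$. The excess risk is at most $4r^2$ times (17). A sufficiently large $q$ makes the ratio at most $\delta$ for all $j>N$ simultaneously.

**Separation.** Put $h=rd/(4eK)$. Comparing volumes,
$$Q_0\{\mathrm{dist}(x,\mathcal C)\le h\}\le|\mathcal C|(h/r)^d\le1/2 .$$
The posterior $\pi^1_n$ is supported on $\mathcal C$, so
$$W_2^2(\pi_n^0,\pi_n^1)\ge h^2\,\pi_n^0\{\mathrm{dist}(x,\mathcal C)>h\}.$$
For $n\le N$, the shares are independent of $(x,y_{1:n})$ and have the same law under both priors. By the triangle inequality,

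$$\sum_{b}\mathbb E_{\pi^b}W_2^2(\hat\pi_n,\pi_n^b)\ge\tfrac12\,\mathbb E_{\rm unif}\big[\min(p_0,p_1)\,W_2^2(\pi_n^0,\pi_n^1)\big]\ge\tfrac12h^2\big(\tfrac12-2\omega\big)\ge\frac{h^2}8 .$$

Finally, $h^2=d^2/(128e^2K)\ge c\min\{d,d^2/\log(1/\delta)\}$. Dividing by $N\le2n$ returns to the units of $\theta$. ∎

### B.6 Proof for Proposition 6

Under both task distributions, $\theta$ is uniform on $[0,1]$ and $g=y\sim\mathrm{Bernoulli}(\theta)$. For $0\le s\le n$, let $\beta_s$ be the $\mathrm{Beta}(s+1,n-s+1)$ law. Choose an interval $E_s$ of $\beta_s$-mass $1/2$ on which the conditional mean equals the mean of $\beta_s$. It exists by sliding a quantile interval from left to right. Its complement has the same two properties.

Under $\pi^1$, put $b_s=\mathbf 1\{\theta\in E_s\}$. Under $\pi^0$, let the $b_s$ be i.i.d. fair bits independent of $\theta$. Write $b_s=\alpha_s\oplus\alpha_s'$, where $\alpha_0=\alpha_n'=0$ and the $\alpha_s$ for $0<s<n$ are fresh fair bits.

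Each observation draws one evaluation point $U$ and carries the following shares, from independent polynomials:

- if $y=1$, a share of each $\alpha_s$ ($s\ge1$) with threshold $s$;
- if $y=0$, a share of each $\alpha_s'$ ($s<n$) with threshold $n-s$;
- in either case, a share of the prior's label with threshold $N+1$, where $N=n$.

Condition on $(y_i,U_i)_{i\le j}$ with $j\le n$. The shares depend on the secret bits only through those whose thresholds are met. Both halves of $b_s$ are available only when $j=n$, $\sum_iy_i=s$, and the evaluation points within each class are distinct. Any other revealed half is an independent fair bit.

When $b_s$ is revealed, it is conditionally fair under both priors and does not change the posterior mean. Hence the laws of $z_{1:j}$, and the Bayes rules, coincide for $j\le n$. Let $\mathcal A$ use the Bayes rule of the revealed label, and that of $\pi^0$ if no label is revealed. By (17), it has the stated excess risks for large $q$.

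For large $q$, the following event has probability bounded below: some $b_s$ with $n/4\le s\le3n/4$ is revealed at time $n$. On this event $\pi_n^0=\beta_s$, while $\pi_n^1$ is $\beta_s$ conditioned on $E_s$ or its complement. The density of $\beta_s$ is at most $C\sqrt n$ by Stirling's formula. So $\beta_s$ has mass at least $1/4$ at distance at least $c/\sqrt n$ from the conditioning set, and $W_2^2(\pi_n^0,\pi_n^1)\ge c/n$. The data have the same law under both priors, so the triangle inequality completes the proof. ∎

### B.7 Proof for Proposition 7

The algorithm adds a small bias to its estimates, and uses it to recognise its own synthetic data. Write $\bar\theta_j$ for the Bayes rule on the first $j$ inputs. Its coordinates are $\bar\theta_{j,l}=(1+\sum_{i\le j}z_{i,l})/(j+2)$, and its risk is $\bar\varepsilon_j^2=d/(6(j+2))$.

Put $b_j=(\delta/(6(j+2)))^{1/2}$. Let $s_{j,l}=1$ if $\bar\theta_{j,l}\le1/2$, and $s_{j,l}=-1$ otherwise. Define
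$$X=\sum_{j=n}^{N-1}b_j\langle s_j,\ z_{j+1}-\bar\theta_j\rangle,\qquad V=d\sum_{j=n}^{N-1}b_j^2 .$$
For $n\le j<N$, the algorithm returns $\bar\theta_j+b_js_j\in[0,1]^d$, which has relative excess risk exactly $\delta$. At $j=N$ it returns $\bar\theta_n$ if $X\ge V/2$. In all other cases it returns $\bar\theta_j$.

On real data, $X$ is a sum of martingale differences indexed by $(j,l)$, each confined to an interval of length $b_j$. On the MP's synthetic data, the same is true of $X-V$. The Azuma–Hoeffding inequality gives
$$\mathbb P_{\rm real}(X\ge V/2)\le e^{-V/2},\qquad\mathbb P_{\rm MP}(X<V/2\mid z_{1:n})\le e^{-V/2}.$$
Let $\lambda=(N+2)/(n+2)\ge4/3$, so that $V\ge(\delta d/6)\log\lambda$. By the assumption on $d$, the MP gives mass at least $1-\delta$ to $\bar\theta_n$.

It remains to check efficiency at $j=N$. By Jensen's inequality,
$$\mathbb E\|\bar\theta_N-\bar\theta_n\|^4\le\mathbb E\|\theta-\bar\theta_n\|^4\le16\,\mathbb E\Big\|\theta-\frac1n\sum_{i\le n}z_i\Big\|^4\le \frac{Cd^2}{n^2} .$$
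The Cauchy–Schwarz inequality then gives $\check\varepsilon_N^2\le C(d/n)e^{-V/4}$. Hence $\check\varepsilon_N^2/\bar\varepsilon_N^2\le C\lambda^{1-\delta d/24}\le\delta$. ∎
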